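# Error bounds for recursive nonlinear least squares under a spectral-gap condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified extended Kalman filter (MEKF) for nonlinear least-squares problems is studied. Its error is known to be exponentially bounded when, among other conditions, the covariance stays bounded and an eigenvalue inequality limits the linearization error. Here a global bound is proved under weaker hypotheses: the Gramians of the Jacobians, which may be singular, have no small positive eigenvalues, and a normalized linearization residual obeys a small-gain condition. The covariance may be unbounded. For linear models with arbitrarily ordered inputs from a bounded spanning set, the first hypothesis is also shown to be necessary. Two applications with bounded outputs are given. For sigmoidal networks of any depth, with weighting matrices bounded below, the second hypothesis holds automatically, so the eigenvalue inequality can be deleted. For piecewise-affine models on a finite training set, with weighting matrices bounded above and below, both hypotheses hold automatically.

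**Keywords** Nonlinear least squares · Extended Kalman filter · Covariance windup · Products of projections · Neural networks

## 1 Introduction

The extended Kalman filter (EKF) is widely used as an incremental Gauss–Newton method [1, 2] and as a training algorithm for neural networks [3]. Alessandri, Cuneo, Pagnan, and Sanguineti [4] introduced a variant with an inflated covariance, the MEKF. Their main result [4, Theorem 2] states that its distance from the least-squares solution is exponentially bounded.

Two hypotheses of that theorem are especially hard to secure. The first is a uniform bound on the covariance, which fails whenever excitation is missing for arbitrarily long periods. The second is an eigenvalue inequality for the linearization error, which is restrictive even for linear models.

Hypotheses of these two kinds are common. The local analyses in [5, 6] rely on covariance bounds or observability and restrict the linearization error. A covariance bound is also assumed in the study of network training in [7]. For linear regression, Lai and Bernstein [8] prove global ultimate boundedness for a large family of forgetting schemes, under persistent excitation and bounds on the covariance. Cao and Schwartz [9] analyze the covariance in the presence of an unexcited subspace. Rawlings, Quah, and Müller [10] use the smoothing problem to characterize noise-free stability for time-invariant linear systems. It is also classical that, under poor excitation, bounded disturbances can make adaptive estimates drift [11].

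We prove an error bound that needs neither a bounded covariance nor persistent excitation (Theorem 1). It assumes a gap above zero in the spectrum of the Gramians, together with a growth condition on the linearization residual. Theorem 2 shows that the gap cannot be dispensed with.

For bounded outputs and suitably bounded weighting matrices, the hypotheses can be checked from the structure of the model. The growth condition always holds for the sigmoidal networks considered in [4] (Theorem 3). Both conditions always hold for piecewise-affine models on a finite training set (Theorem 4). In the latter case, with diagonal weights and an isotropic initial covariance, the bound does not even depend on the tuning.

The proof starts from the Rauch–Tung–Striebel smoother [12]. We write the estimate as an average of compositions of nonexpansive affine maps, taken along a random walk over the past data. These compositions are bounded by an induction on dimension. The induction is modeled on the proofs that successive projections onto finitely many affine subspaces stay bounded, due to Aharoni, Duchet, and Wajnryb [13] and Meshulam [14]; see [15, 16] for recent extensions. A static counterpart of Theorem 4 is the weight-independent bound for linear least squares in [17]. The random walk is only a proof device, and no statistical assumption is made on the data.

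Section 2 contains the main theorem and a discussion of its hypotheses. Section 3 treats the batch and iterated algorithms, and Sect. 4 the two classes of models. Concluding remarks follow in Sect. 5. The technical lemmas are collected in the Appendix.

## 2 The algorithm and its error analysis

We use the Euclidean norm for vectors and the induced norm for matrices. Inequalities between symmetric matrices refer to the semidefinite order. The orthogonal projector onto a subspace $V$ is $Q_V$. A *window* is a finite set of consecutive nonnegative integers, and its *length* is its cardinality.

Let $(x_t,y_t)$, $t=0,1,\dots$, be data with $x_t\in X$ and $y_t\in\mathbb R^p$. Let $\gamma(w,x)\in\mathbb R^p$ be a model with parameter $w\in\mathbb R^n$, and let $R_t>0$ be weighting matrices.

**Problem NLS$_t$** Find a minimizer $w_t^\circ$ of $J_t(w)=\frac1{t+1}\sum_{i=0}^t\|y_i-\gamma(w,x_i)\|_{R_i}^2$.

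**MEKF Algorithm** [4] Fix $\hat w_0$, $P_0>0$, $\epsilon>0$, and $\alpha\ge0$. With $H_t=\partial_w\gamma(\hat w_t,x_t)$, set

$$\hat w_{t+1}=\hat w_t+K_t[y_t-\gamma(\hat w_t,x_t)],\tag{1}$$

$$K_t=P_tH_t^\top(H_tP_tH_t^\top+R_t)^{-1},\tag{2}$$

$$P_{t+1}=(1+\alpha)(P_t-K_tH_tP_t+\epsilon I).\tag{3}$$

The value $\alpha=0$, which gives the standard EKF, is excluded in [4] but allowed here.

The error is $e_t=w_t^\circ-\hat w_t$. It is called *exponentially bounded* if $\|e_t\|^2\le c_0\|e_0\|^2c_1^t+c_2$ with $c_0,c_2>0$ and $c_1\in(0,1)$. For a single sequence this amounts to boundedness, so we keep track of what the constants depend on.

In [4], the data and the solutions $w_t^\circ$ lie in compact sets. Density, Lipschitz, and curvature conditions are imposed, $H_t$ is bounded, and $R_t\ge r_{\min}I$ with $r_{\min}>0$. In addition, Assumptions 5(iii) and 6 of [4] require

$$p_{\min}I\le P_t\le p_{\max}I,\tag{4}$$

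$$\lambda_{\max}\big[(I-K_t\Lambda_t)^\top P_{t+1}^{-1}(I-K_t\Lambda_t)\big]\le\lambda_{\min}\big[(I-K_tH_t)^\top P_{t+1}^{-1}(I-K_tH_t)\big],\tag{5}$$

where $\Lambda_t$ is the mean Jacobian on the segment from $\hat w_t$ to $w_t^\circ$. For a linear model $\Lambda_t=H_t$, so (5) holds only if the matrix in brackets is a multiple of $I$.

To state our hypotheses, put

$$\lambda=\frac1{1+\alpha},\qquad q=\frac\lambda{1+\lambda},\qquad\tau=\frac\epsilon{1+\lambda},\qquad\Pi_t=P_t^{-1},\qquad M_t=H_t^\top R_t^{-1}H_t,$$

and

$$A_t=(I+\tau M_t)^{-1},\qquad L_t=\tau A_tH_t^\top R_t^{-1}=\tau H_t^\top(R_t+\tau H_tH_t^\top)^{-1},\qquad E_t=L_tH_t=I-A_t.\tag{6}$$

The matrices $L_t$, $E_t$, and $H_t^\top$ have the same range. A singular value decomposition of $R_t^{-1/2}H_t$ gives

$$0\le E_t\le I,\qquad\|L_t\|\le\tfrac12\sqrt{\tau/\lambda_{\min}(R_t)}.\tag{7}$$

The *Gramian* of a window $\mathcal T$ is $G(\mathcal T)=\sum_{s\in\mathcal T}E_s$. Its range is denoted by $V(\mathcal T)$.

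**Assumption I** There are an integer $N\ge1$ and $\mu\in(0,1]$ such that no window of length at least $N$ has a Gramian with an eigenvalue in $(0,\mu)$.

Persistent excitation would exclude the eigenvalue $0$ as well. Here the Gramians may be singular, and their kernels may change from one window to another.

*Remark 1* Suppose that $H_t$ is bounded and $r_{\min}I\le R_t\le r_{\max}I$. By (6), $E_t$ lies between two fixed positive multiples of $H_t^\top H_t$. Hence Assumption I is equivalent to the same condition on $\sum_{s\in\mathcal T}H_s^\top H_s$. If $H_t$ takes values in a finite set, the condition holds with $N=1$, whatever the order. Indeed, each such sum dominates the sum over its distinct terms and has the same kernel, and there are only finitely many sums of the latter kind.

Fix a reference point $\bar w\in\mathbb R^n$. The residual of the linearized model at $\bar w$ is

$$r_t=y_t-\gamma(\hat w_t,x_t)-H_t(\bar w-\hat w_t).\tag{8}$$

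**Assumption II** There are $\delta,\theta\ge0$ such that

$$\|L_tr_t\|\le\delta+\theta\|\hat w_t-\bar w\|,\qquad t=0,1,\dots\tag{9}$$

We measure time by the amount of excitation received. Let $t_0=1$. Let $t_{j+1}$ be the least $t$ for which $\{t_j,\dots,t-1\}$ has length at least $N$ and a nonsingular Gramian, with $t_{j+1}=\infty$ if there is none. Let $k(t)$ be the number of $j\ge1$ with $t_j\le t$. Finally, define

$$\begin{gathered}
c=\frac1{2N(1+\mu^{-1/2})^{2n+2}},\qquad\bar\nu=Nq^{1-N},\qquad\rho=1-\frac c{\bar\nu},\qquad B=\frac{\bar\nu+2}{(1-\rho)^n},\\
\kappa=\|P_0\|\,\|P_0^{-1}\|,\qquad\Gamma=\kappa+\Big(1+\frac{\|P_0\|}\epsilon\Big)B.
\end{gathered}\tag{10}$$

**Theorem 1** *Let Assumptions I and II hold with $\vartheta:=\theta\Gamma<1$. Put $C=\kappa\frac{1+\vartheta}{1-\vartheta}$ and $\sigma=1-\frac12(1-\rho)(1-\vartheta)\in(0,1)$. Then, for all $t$,*

$$\|\hat w_t-\bar w\|\le C\sigma^{k(t)}\|\hat w_0-\bar w\|+\frac{\Gamma\delta}{1-\vartheta}.\tag{11}$$

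*If the Problems NLS$_t$ have solutions with $\|w_t^\circ-\bar w\|\le\Delta$, then*

$$\|e_t\|\le C\sigma^{k(t)}\|e_0\|+\frac{\Gamma\delta}{1-\vartheta}+(C+1)\Delta.\tag{12}$$

*If, in addition, $t_{j+1}-t_j\le N'$ for all $j$, then $\{e_t\}$ is exponentially bounded with $c_1=\sigma^{2/N'}$.*

*Proof* Put $z_t=\hat w_t-\bar w$. By (1) and (8),

$$z_{t+1}=z_t+K_t(r_t-H_tz_t).\tag{13}$$

We freeze $H_t$ and $K_t$ at their values along the run, so that $z_t$ depends linearly on $z_0,r_0,\dots,r_{t-1}$.

Let $D=C\|z_0\|$ and $\delta'=\Gamma\delta/(1-\vartheta)$. We prove by induction that $\|z_t\|\le D\sigma^{k(t)}+\delta'$. This is clear for $t=0$. If it holds for all $s<t$, then (9) gives

$$\|L_sr_s\|\le(\delta+\theta\delta')+\theta D\sum_{j\ge k(s)}(1-\sigma)\sigma^j,\qquad s<t.$$

Split each $r_s$ into scalar multiples of itself, in proportion to the terms on the right. (If the right side vanishes, then $K_sr_s=0$, and we replace $r_s$ by $0$.) This yields $r_s=r_s'+\sum_{j\ge0}r_s^{(j)}$, where

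$$\|L_sr_s'\|\le\delta+\theta\delta',\qquad\|L_sr_s^{(j)}\|\le\theta D(1-\sigma)\sigma^j,\qquad r_s^{(j)}=0\ \text{ for }s\ge t_{j+1}.$$

Write $k=k(t)$. The set $\{1,\dots,t-1\}$ contains $k$ of the windows $\{t_i,\dots,t_{i+1}-1\}$. Of these, $(k-j-1)_+$ start at or after $t_{j+1}$. Apply Lemma 4 of the Appendix separately to the initial state, to $r'$, and to each $r^{(j)}$. We obtain

$$\|z_t\|\le\kappa\rho^k\|z_0\|+\Gamma(\delta+\theta\delta')+\vartheta D\sum_{j\ge0}(1-\sigma)\sigma^j\rho^{(k-j-1)_+}.$$

Since $\sigma-\rho=\frac12(1-\rho)(1+\vartheta)>0$, the last sum is at most

$$\sigma^k+\frac{(1-\sigma)\sigma^k}{\sigma-\rho}=\frac{2\sigma^k}{1+\vartheta}.$$

Moreover, $\Gamma(\delta+\theta\delta')=\delta'$ and $\kappa\|z_0\|+2\vartheta D/(1+\vartheta)=D$. This completes the induction and proves (11).

The triangle inequality gives (12). For the last assertion, use $k(t)\ge t/N'-1$ and square (12). □

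The next result shows that (4) is a special case of Assumption I. It also supplies better constants in that case.

**Proposition 1** *Suppose that $P_t\le p_{\max}I$ for all $t$.*

*(i) Assumption I holds with $N=\lceil6p_{\max}/\epsilon\rceil$ and $\mu=\epsilon/(16p_{\max})$, and $t_{j+1}-t_j=N$ for all $j$.*

*(ii) Put $p_*=\min\{\epsilon,\lambda_{\min}(P_0)\}$, $\kappa_*=p_{\max}/p_*$, and $\lambda_*=\lambda p_{\max}/(p_{\max}+\epsilon)$. If Assumption II holds and $\sigma_*:=\lambda_*+4\theta\kappa_*<1$, then*

$$\|\hat w_t-\bar w\|\le\kappa_*\sigma_*^t\|\hat w_0-\bar w\|+\frac{4\kappa_*\delta}{1-\sigma_*}.\tag{14}$$

*Proof* Let $P_t^+=P_t-K_tH_tP_t=(\Pi_t+M_t)^{-1}$. Then $K_t=P_t^+H_t^\top R_t^{-1}$ and $\Pi_{t+1}=\lambda(P_t^++\epsilon I)^{-1}$. Hence

$$v^\top\Pi_{t+1}v=\lambda\min_u\big[u^\top(\Pi_t+M_t)u+\|v-u\|^2/\epsilon\big].$$

Iterating, with $u_N=v$, we get

$$v^\top\Pi_{t+N}v=\min_{u_0,\dots,u_{N-1}}\Big[\lambda^Nu_0^\top\Pi_tu_0+\sum_{j<N}\lambda^{N-j}\Big(u_j^\top M_{t+j}u_j+\frac{\|u_{j+1}-u_j\|^2}\epsilon\Big)\Big].\tag{15}$$

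(i) Let $\|v\|=1$ and $G=G(\{t,\dots,t+N-1\})$. In (15), take $u_j=(j/N)A_{t+j}v$ for $j<N$. Since $\tau A_sM_sA_s\le E_s$ and $E_s^2\le E_s$,

$$\sum_{j<N}u_j^\top M_{t+j}u_j\le\frac{v^\top Gv}\tau,\qquad\sum_{j<N}\|u_{j+1}-u_j\|^2\le\frac3N+6v^\top Gv.$$

As $\lambda\le1$ and $\tau\ge\epsilon/2$, it follows that $\epsilon/p_{\max}\le3/N+8v^\top Gv$. Thus $G\ge\mu I$. Also $\mu\le1$, because $P_1\ge\epsilon I$.

(ii) With $b_t=L_tr_t$, we have $K_tr_t=P_t^+b_t/\tau+(I-P_t^+\Pi_t)b_t$. So (13) becomes

$$\Pi_{t+1}z_{t+1}=\lambda(P_t^++\epsilon I)^{-1}\big[P_t^+\big(\Pi_tz_t+b_t/\tau-\Pi_tb_t\big)+b_t\big].$$

Since $P_t^+\le p_{\max}I$ and $P_t\ge p_*I$,

$$\|\Pi_{t+1}z_{t+1}\|\le\lambda_*\|\Pi_tz_t\|+\frac{4\|b_t\|}{p_*}\le\sigma_*\|\Pi_tz_t\|+\frac{4\delta}{p_*}.$$

Iteration gives (14). □

We can now compare Theorem 1 with [4, Theorem 2]. Suppose that $\gamma$ is continuous, the data lie in compact sets, and $R_t\ge r_{\min}I$. Since

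$$L_tr_t=L_t[y_t-\gamma(\hat w_t,x_t)]+E_tz_t,$$

every bounded run satisfies Assumption II with $\theta=0$. Thus, under Assumption I, the condition (9) with $\theta\Gamma<1$ is *necessary and sufficient* for boundedness.

In particular, every run covered by [4, Theorem 2] satisfies our hypotheses. Assumption I follows from Proposition 1, and Assumption II from the conclusion of that theorem. The practical advantage of (9) over (5) is that it can be verified in advance, as Sect. 4 shows.

As to rates, the constant $c_1$ obtained in [4] is at least $p_{\max}/(p_{\max}+\epsilon)$. For $\theta=0$, (14) gives the strictly smaller value $\lambda_*^2$.

For linear models with arbitrarily ordered inputs, Assumption I is exactly what is needed.

**Theorem 2** *Let $X$ be a bounded set of $p\times n$ matrices with no common nonzero null vector. Let $\gamma(w,x)=xw$ and $R_t=I$, and fix $\alpha,\epsilon,P_0,\hat w_0$. The following are equivalent:*

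*(a) Assumption I holds for every input sequence in $X$;*

*(b) $\{\hat w_t\}$ is bounded for every input sequence in $X$ and every bounded output sequence.*

*If (a) fails, there are data with $\|y_t\|\le1$ for which the Hessians of $J_t$ are uniformly positive definite for large $t$, $w_t^\circ\to0$, and $\limsup_t\|e_t\|=\infty$.*

*Proof* For $\bar w=0$ we have $r_t=y_t$. So (a) implies (b), by (7) and Theorem 1 with $\theta=0$.

Suppose that (a) fails. By Remark 1, for each $k\ge1$ there is a finite list $\mathcal L_k$ of inputs such that $\sum_{x\in\mathcal L_k}x^\top x$ has an eigenvalue in $(0,k^{-2}]$. Let $V_k$ be the range of this sum, and let $v_k\in V_k$ be a corresponding eigenvector of norm $k$. Then $\|xv_k\|\le1$ for $x\in\mathcal L_k$. Fix also a list $\mathcal L_0$ for which the sum is nonsingular.

The data are built in stages. Stage $k$ consists of $m_k$ passes through $\mathcal L_0$ with outputs $0$, followed by $l_k$ passes through $\mathcal L_k$ with outputs $xv_k$.

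Suppose that the earlier stages are fixed, and let $(\hat w,P)$ be the state after $m\ge1$ passes through $\mathcal L_0$. We claim that $\hat w$, $P$, and $P^{-1}$ are bounded uniformly in $m$. For $\hat w$, use Remark 1 and Lemma 4. For $P^{-1}$, use $P\ge\epsilon I$. For $P$, apply (15) to the last pass and drop the first term. What remains is a quadratic form in $v$ that does not depend on $m$. It is positive definite, since it vanishes only if all $u_j=v$ and $xv=0$ for all $x\in\mathcal L_0$.

Now restart time at $(\hat w,P)$ and take $\bar w=v_k$, so that $r_t=0$ during the passes through $\mathcal L_k$. By Remark 1 and Lemma 4, the estimate $\hat w'$ after $l$ such passes satisfies

$$\|Q_{V_k}(\hat w'-v_k)\|\le\rho_k^{\,l-1}\|P\|\,\|P^{-1}\|\,\|\hat w-v_k\|,$$

where $\rho_k<1$ does not depend on $m$. We can therefore fix $l_k$, independently of $m$, so that $\|\hat w'\|\ge k-1$. After that, choose $m_k\ge k\sum_{i=1}^kl_i|\mathcal L_i|$.

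The fraction of time spent outside passes through $\mathcal L_0$ tends to zero. Hence $\frac1{t+1}\sum_{i\le t}x_i^\top x_i$ is eventually uniformly positive definite, and $\frac1{t+1}\sum_{i\le t}x_i^\top y_i\to0$. So $w_t^\circ\to0$, while $\{\hat w_t\}$ is unbounded. □

## 3 Batch and iterated versions

The batch algorithm of [4, Sect. 3] applies (1)–(3) to a stacked model, formed from a fixed number of input–output pairs. The iterated algorithm presents each batch several times in succession. We count each presentation as one step, with the estimate and the covariance carried over.

Both algorithms are then instances of (1)–(3), so Theorem 1 and Proposition 1 apply to them. The constants (10) involve the output dimension only through $N$ and $\mu$.

The gap condition suits repeated presentations. In a linear model with fixed weights, repeating a rank-deficient batch makes the covariance arbitrarily large. Nevertheless, by Remark 1, finitely many distinct batches satisfy Assumption I with constants that do not depend on the numbers of repetitions.

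## 4 Applications

Throughout this section we assume that $\|y_t\|\le y_{\max}$. The outputs need not be a function of the inputs.

### 4.1 Sigmoidal feedforward networks

Consider a layered feedforward network with at most $\ell$ hidden layers, where $\ell\ge1$. Unit $j$ forms a weighted sum $a_j$ of the outputs of the preceding layer, including a bias, and returns $g(a_j)$. Output units may instead return $a_j$. The vector $w$ contains all weights and biases.

We call the network *sigmoidal* if $g$ is bounded, continuously differentiable, and $|a|^\ell g'(a)\to0$ as $|a|\to\infty$. The logistic function and $\tanh$ qualify at every depth.

**Theorem 3** *Let $\gamma$ be a sigmoidal network, and let $R_t\ge r_{\min}I$ with $r_{\min}>0$. For every $\theta>0$, Assumption II holds with a constant $\delta$ that depends only on $\theta$, $\bar w$, $\tau$, $r_{\min}$, $y_{\max}$, and the network. Consequently, for every $\hat w_0$:*

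*(i) Assumption I alone implies (11), with $\vartheta=1/2$;*

*(ii) the bound $P_t\le p_{\max}I$ alone implies (14), with any prescribed $\sigma_*\in(\lambda_*,1)$.*

*Proof* Fix $w$ and $x$, and let $H=\partial_w\gamma(w,x)$. Let $h_j$ be the column of $H$ that corresponds to the bias of unit $j$. The column for an incoming weight of that unit equals $h_j$ times the signal carried by the connection. Hence

$$Hw=\sum_ja_jh_j.$$

In $Hw-\gamma(w,x)$, the term of each linear output unit cancels the corresponding component of $\gamma$. The other components of $\gamma$ are bounded. For each nonlinear unit, the chain rule and the boundedness of $g'$ give

$$\|h_j\|\le C_1|g'(a_j)|(1+\|w\|)^\ell.$$

Here and below, $C_1$ and $C_2$ depend only on the network.

Let $\eta\in(0,1]$. Choose $a_*\ge1$ such that $|a|^\ell|g'(a)|\le\eta^\ell$ for $|a|\ge a_*$. Put $\Theta=a_*+\eta\|w\|$, so that $1+\|w\|\le\Theta/\eta$. A nonlinear unit with $|a_j|>\Theta$ satisfies

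$$\|a_jh_j\|\le C_1|a_j|^{1-\ell}\Theta^\ell\le C_1\Theta.$$

The remaining nonlinear units contribute $Hv$, where $v$ has the entries $a_j$ in their bias coordinates and zeros elsewhere. Therefore

$$Hw-\gamma(w,x)=Hv+\varrho,\qquad\|v\|+\|\varrho\|\le C_2(a_*+\eta\|w\|).\tag{16}$$

At $(w,x)=(\hat w_t,x_t)$, this gives

$$L_tr_t=L_t(y_t+\varrho)+E_t(v-\bar w).$$

By (7), inequality (9) follows once $\eta$ is small enough. Assertions (i) and (ii) now follow from Theorem 1 and Proposition 1. □

Thus, for these networks, [4, Theorem 2] remains true after (5) is deleted. The bound on $H_t$ and the density, Lipschitz, and curvature conditions can be deleted as well, provided that the solutions $w_t^\circ$ remain bounded.

For the algorithms of Sect. 3, the vector $v$ in (16) varies within a batch. Theorem 3 then holds if $H_t$ is also bounded, as in [4], with $\delta$ depending on that bound and on the batch size. Indeed, (16) then bounds each block of $r_t$ directly.

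### 4.2 Piecewise-affine models on a finite training set

Let $X$ be finite. We call $\gamma$ *piecewise affine* if, for each $x\in X$, the space $\mathbb R^n$ is a finite union of closed polyhedra on each of which $\gamma(\cdot,x)$ is affine. As $H_t$ we allow the linear part of any piece whose polyhedron contains $\hat w_t$.

Examples are max-affine regression, the model $|x^\top w|$, and one-hidden-layer ReLU networks whose output weights are fixed and whose hidden weights and biases are trained.

**Theorem 4** *Let $X$ be finite and let $\gamma$ be piecewise affine. The inputs may be presented in any order.*

*(i) If $r_{\min}I\le R_t\le r_{\max}I$ with $r_{\min}>0$, then Assumptions I and II hold with $N=1$ and $\theta=0$. Hence (11) holds, with constants independent of $\hat w_0$ and of the order of the data.*

*(ii) There is a constant $C_0$, depending only on $\gamma$, $X$, and $y_{\max}$, with the following property. For all $\alpha\ge0$, $\epsilon>0$, $P_0=p_0I>0$, and diagonal $R_t>0$,*

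$$\|\hat w_t\|\le\|\hat w_0\|+C_0,\qquad t=0,1,\dots,$$

*and each Problem NLS$_t$ has a solution with $\|w_t^\circ\|\le C_0$. For these solutions, $\|e_t\|\le\|\hat w_0\|+2C_0$.*

*Proof* The piece used at time $t$ has the form $w\mapsto H_tw+d_t$, where $(H_t,d_t)$ belongs to a fixed finite set. So $r_t=y_t-d_t-H_t\bar w$ is bounded, and (i) follows from (7) and Remark 1.

For (ii), take $\bar w=0$. For each nonzero row $h_{s,i}^\top$ of $H_s$, let $\mathcal P_{s,i}$ be the orthogonal projection onto the hyperplane $\{u:h_{s,i}^\top u=(r_s)_i\}$. These hyperplanes have finitely many normals and bounded distances from the origin. By Lemma 5, there is a compact convex set $\Omega$ that contains $z_0=\hat w_0$, is invariant under all $\mathcal P_{s,i}$, and lies in the ball of radius $\|\hat w_0\|+C_0$ about the origin.

Since $R_s$ is diagonal,

$$M_su-H_s^\top R_s^{-1}r_s=\sum_i\omega_{s,i}(u-\mathcal P_{s,i}u),\qquad\omega_{s,i}=\frac{\|h_{s,i}\|^2}{(R_s)_{ii}}.$$

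Fix $T$ and consider the system (17)–(18) of Lemma 1. By the last display, (17) is equivalent to an equation that expresses $u_s$ as a fixed convex combination of $u_{s-1}$, $u_{s+1}$, and the points $\mathcal P_{s,i}u_s$. As $P_0=p_0I$, the same is true of (18), with $z_0$ in place of $u_{-1}$. By Brouwer's theorem, the system has a solution in $\Omega^{T+1}$.

The solution of the system is unique. Indeed, the difference $v$ of two solutions satisfies $v_{T+1}=v_T$ and

$$\|v_0\|\le\frac{p_0}{p_0+\epsilon}\|v_1\|,\qquad\|v_s\|\le q\|v_{s-1}\|+(1-q)\|v_{s+1}\|\quad(1\le s\le T).$$

If $\max_s\|v_s\|>0$, these inequalities fail at the first index that attains the maximum. Hence $\hat w_{T+1}=u_T\in\Omega$.

It remains to bound a minimizer. Cover $\mathbb R^n$ by finitely many polyhedra on each of which all the maps $\gamma(\cdot,x)$, $x\in X$, are affine. The cost $J_t$ attains its minimum on each of them, because affine images of polyhedra are closed. Among their faces that contain a global minimizer, choose a face $F$ of least dimension.

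All global minimizers in $F$ lie in its relative interior. Extend $J_t|_F$ to a convex quadratic on the affine hull of $F$. The minimizers of this quadratic form an affine subspace that meets the relative interior of $F$ and avoids its relative boundary. They therefore all lie in $F$ and minimize $J_t$ globally.

Fix orthonormal coordinates on the affine hull of each face. In these coordinates the quadratic is either constant, in which case the origin is a minimizer, or equal to a constant plus a positively weighted sum of squared distances to hyperplanes. Again there are finitely many possible normals, and the offsets are bounded. The minimizers are the fixed points of the corresponding convex combination of projections. By Lemma 5 and Brouwer's theorem, one of them lies in a ball that does not depend on $t$ or on the weights. Since there are finitely many faces, it suffices to enlarge $C_0$. □

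Theorem 4 covers runs that violate (4). Suppose, for instance, that the inputs of the ReLU network above are drawn independently and uniformly from $X$. Almost surely, one input is repeated over arbitrarily long windows, and on those windows the Gramian is singular. By Proposition 1, $\{P_t\}$ is then unbounded. The estimates nevertheless stay bounded for every realization.

## 5 Conclusions

The error bound for the MEKF has been established under a spectral-gap condition and a small-gain condition on the linearization residual. These replace the covariance bound and the eigenvalue inequality of [4]. With bounded outputs and suitably bounded weights, the second condition is automatic for sigmoidal networks, and both are automatic for piecewise-affine models on a finite training set.

As in [4], the results bound the error and do not assert that it tends to zero. For sigmoidal networks, Assumption I remains a hypothesis on the run. The constants (10) grow exponentially with $n$ and $N$, and no attempt has been made to optimize them.

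## Appendix

The first lemma rewrites the smoother of [12] in the form that we need.

**Lemma 1** *Let $z_t$ satisfy (13) for arbitrary vectors $r_t$, with $K_t$ given by (2)–(3). Put $b_s=L_sr_s$ and $\varphi_s=H_s^\top R_s^{-1}r_s$. For each $T\ge0$ there are vectors $u_0,\dots,u_{T+1}$ with $u_{T+1}=u_T=z_{T+1}$ such that*

$$u_s=A_s\big(qu_{s-1}+(1-q)u_{s+1}\big)+b_s,\qquad1\le s\le T,\tag{17}$$

$$(I+\epsilon\Pi_0+\epsilon M_0)u_0=u_1+\epsilon\Pi_0z_0+\epsilon\varphi_0.\tag{18}$$

*Proof* With $P_s^+=(\Pi_s+M_s)^{-1}$, equation (13) reads $(P_s^+)^{-1}z_{s+1}=\Pi_sz_s+\varphi_s$. Set $u_{T+1}=z_{T+1}$ and, for $s=T,\dots,0$,

$$u_s=z_{s+1}+P_s^+(P_s^++\epsilon I)^{-1}(u_{s+1}-z_{s+1}).$$

Then $(u_{s+1}-u_s)/\epsilon=(P_s^++\epsilon I)^{-1}(u_{s+1}-z_{s+1})$. By (3), this vector equals $\lambda^{-1}\Pi_{s+1}(u_{s+1}-z_{s+1})$. It also equals

$$(P_s^+)^{-1}(u_s-z_{s+1})=\Pi_s(u_s-z_s)+M_su_s-\varphi_s.$$

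For $s=0$, the second expression gives (18). For $s\ge1$, combine it with the first expression at index $s-1$ to get

$$u_{s+1}-u_s=\lambda(u_s-u_{s-1})+\epsilon(M_su_s-\varphi_s).$$

Dividing by $1+\lambda$ and solving for $u_s$ gives (17). □

In Lemmas 2 and 3, $E_1,\dots,E_T$ are arbitrary symmetric matrices with $0\le E_s\le I$ that satisfy Assumption I, and $A_s=I-E_s$. Any $q\in(0,1]$ is allowed, with $c,\bar\nu,\rho,B$ defined by (10).

A *path* is a sequence $\pi=(s_0,\dots,s_{m-1})$ in $\{1,\dots,T\}$ with $|s_{j+1}-s_j|\le1$. The indices that it visits form a window $\mathcal T$. We put $V(\pi)=V(\mathcal T)$ and $\Phi(\pi)=A_{s_0}\cdots A_{s_{m-1}}$. Each factor is nonexpansive, leaves $V(\pi)$ invariant, and is the identity on $V(\pi)^\perp$.

**Lemma 2** *If the first $\nu$ entries of a path $\pi$ contain exactly $N$ distinct indices, then $\|\Phi(\pi)v\|\le(1-c/\nu)\|v\|$ for all $v\in V(\pi)$.*

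*Proof* It suffices to bound $\Phi(\pi)^\top$ on $V(\pi)$. Let $\xi_0\in V(\pi)$ and $\xi_{j+1}=A_{s_j}\xi_j$. Put $a_j=\|E_{s_j}^{1/2}\xi_j\|$ and $a=(\sum_{j<m}a_j^2)^{1/2}$. Since $E_s^2\le E_s$,

$$\|\xi_{j+1}-\xi_j\|\le a_j,\qquad a^2\le\|\xi_0\|^2-\|\xi_m\|^2.$$

Let $V_j=V((s_0,\dots,s_{j-1}))$, $\psi_j=\|Q_{V_j}\xi_0\|$, and $\chi=1+\mu^{-1/2}$.

For $j<\nu$ we have $\|E_{s_j}^{1/2}\xi_0\|\le\sum_{i\le j}a_i\le\sqrt\nu\,a$. Squaring and summing over the $N$ distinct indices, we obtain from Assumption I that $\mu\psi_\nu^2\le N\nu a^2$. Hence $\psi_\nu+a\le\chi\sqrt{N\nu}\,a$.

Now let $j\ge\nu$ with $V_{j+1}\ne V_j$, and put $v=(Q_{V_{j+1}}-Q_{V_j})\xi_0$. The first $j$ factors leave $V_j$ invariant and fix $V_j^\perp$. Therefore

$$Q_{V_{j+1}}\xi_j=v+Q_{V_j}\xi_j,\qquad\|Q_{V_j}\xi_j\|\le\psi_j,$$

and so $\|E_{s_j}^{1/2}v\|\le a_j+\psi_j$. The vector $v$ lies in $V_{j+1}$ and is annihilated by $E_{s_0},\dots,E_{s_{j-1}}$. Assumption I gives $\sqrt\mu\,\|v\|\le a+\psi_j$, whence

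$$\psi_{j+1}+a\le\chi(\psi_j+a).$$

There are at most $n$ such indices $j$. Thus $\|\xi_0\|=\psi_m\le\chi^{n+1}\sqrt{N\nu}\,a$, and $\|\xi_m\|^2\le(1-2c/\nu)\|\xi_0\|^2$. □

**Lemma 3** *Let $u_0,\dots,u_{T+1}$ satisfy (17) and $u_{T+1}=u_T$. Suppose that each $b_s$ lies in the range of $E_s$ and that $\|b_s\|\le b$.*

*(i) For all $s$, $\|u_s\|\le\|u_0\|+(B-2)b$.*

*(ii) Let $0\le s\le T$ and $V=V(\{s+1,\dots,T\})$. Suppose that $b_i=0$ for $i>s$, and that $\{s+1,\dots,T\}$ contains $k$ disjoint windows $\mathcal T$ of length at least $N$ with $V(\mathcal T)=V$. Then $\|Q_Vu_T\|\le\rho^k\|u_s\|$.*

*Proof* Let $S_0,S_1,\dots$ be the Markov chain that moves from $i\ge1$ to $i-1$ with probability $q$, and otherwise to $\min\{i+1,T\}$. It starts at $S_0\ge1$ and stops at the time $\zeta$ of its first visit to $0$. Since the state space is finite and $q>0$, we have $\mathbb E\zeta<\infty$.

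Let $\mathcal F_m$ be generated by $S_0,\dots,S_m$, and write $\pi^m=(S_0,\dots,S_{m-1})$. For a path $\pi$, put

$$\beta(\pi)=\sum_{j<m}A_{s_0}\cdots A_{s_{j-1}}b_{s_j}\in V(\pi).$$

For a concatenation we have $\beta(\pi\pi')=\beta(\pi)+\Phi(\pi)\beta(\pi')$. Iterating (17) and using dominated convergence, we obtain

$$u_{S_0}=\mathbb E\big[\beta(\pi^\zeta)+\Phi(\pi^\zeta)u_0\big].\tag{19}$$

Let $\nu$ be the least $m\le\zeta$ for which $\pi^m$ visits $N$ indices, with $\nu=\zeta$ if there is none. For $N=1$ we have $\nu=1$. For $N\ge2$, divide the transitions into groups of $N-1$. Each group consists only of downward moves with probability $q^{N-1}$. By the end of the first such group, the chain has visited $N$ indices or has stopped. Hence $\mathbb E\nu\le1+(N-1)q^{1-N}\le\bar\nu$. By Jensen's inequality, for every starting point,

$$\mathbb E[1-c/\nu]\le\rho.\tag{20}$$

(i) Define the *level* of a path to be $0$ if it visits fewer than $N$ indices, and $\dim V(\pi)$ otherwise. For $0\le d\le n$, let

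$$B_d=\max_{S_0}\ \mathbb E\max\big\{\|\beta(\pi^m)\|:\ 0\le m\le\zeta,\ \pi^m\text{ has level at most }d\big\}.$$

If $\pi^m$ has level $0$, then either $m\le\nu$ or $\beta(\pi^m)=0$. Thus $B_0\le\bar\nu b$.

Let $d\ge1$. Cut the trajectory into blocks $\pi_i=(S_{m_i},\dots,S_{m_{i+1}-1})$, with $m_0=0$. Each block ends as soon as its level is at least $d$, or at time $\zeta$ if that comes first. The $m_i$ are stopping times.

If $m_i<\zeta$, let $\nu_i$ be the variable $\nu$ for the chain restarted at $m_i$, and put $Z_i=1-c/\nu_i$. Let $Y_i$ be the largest value of $\|\beta\|$ over the initial segments of $\pi_i$. If $m_i=\zeta$, put $Z_i=Y_i=0$.

The variable $Z_i$ is $\mathcal F_{m_{i+1}}$-measurable, because $\nu_i\le m_{i+1}-m_i$. Every proper initial segment of $\pi_i$ has level at most $d-1$, and the last entry changes $\beta$ by at most $b$. So the strong Markov property and (20) give

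$$\mathbb E[Z_i\mid\mathcal F_{m_i}]\le\rho,\qquad\mathbb E[Y_i\mid\mathcal F_{m_i}]\le B_{d-1}+b.$$

Suppose that $\pi^m$ has level at most $d$, and let $m_j<m\le m_{j+1}$. Each of the blocks $\pi_0,\dots,\pi_{j-1}$ has level at least $d$, so its subspace equals $V(\pi^m)$. By Lemma 2, $\Phi(\pi_i)$ has norm at most $Z_i$ on $V(\pi^m)$ for $i<j$. The concatenation rule now gives

$$\|\beta(\pi^m)\|\le\sum_{i\ge0}Z_0\cdots Z_{i-1}Y_i.$$

The right side does not depend on $m$. Taking expectations, we get $B_d\le(B_{d-1}+b)/(1-\rho)$. Since $1/(1-\rho)\ge2$, it follows that

$$B_d+2b\le\frac{B_{d-1}+2b}{1-\rho}.$$

Hence $B_n\le(B-2)b$. Every path has level at most $n$, so (19) proves (i).

(ii) Start the chain at $T$ and stop it on its first visit to $s$. As in (19), $u_T=\mathbb E[\Phi(\pi)]u_s$, where $\pi$ is the path before that visit. All factors of $\Phi(\pi)$ commute with $Q_V$.

For each of the $k$ windows $\{i,\dots,i'\}$, consider the segment of $\pi$ from the first visit to $i'$ up to, but excluding, the first visit to $i-1$. These segments are disjoint in time. Each visits its whole window, so its subspace is $V$. Apply Lemma 2 to each segment and bound the remaining factors by $1$. The strong Markov property and (20) give $\mathbb E\|\Phi(\pi)Q_V\|\le\rho^k$. □

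**Lemma 4** *In the setting of Lemma 1, let Assumption I hold and let $\|L_sr_s\|\le b$ for $0\le s\le T$. Then*

$$\|z_{T+1}\|\le\kappa\|z_0\|+\Gamma b.$$

*If, moreover, $r_i=0$ for $s<i\le T$, and $V$ and $k$ are as in Lemma 3(ii), then*

$$\|Q_Vz_{T+1}\|\le\rho^k\big(\kappa\|z_0\|+\Gamma b\big).$$

*Proof* By (6), $\epsilon\varphi_0=((1+\lambda)I+\epsilon M_0)b_0$. So (18) can be written as

$$(I+\epsilon\Pi_0+\epsilon M_0)(u_0-b_0)=u_1+\epsilon\Pi_0(z_0-b_0)+\lambda b_0.$$

The matrix on the left is at least $(1+\epsilon/\|P_0\|)I$. By Lemma 3(i), $\|u_1\|\le\|u_0-b_0\|+(B-1)b$. Therefore

$$\|u_0-b_0\|\le\kappa(\|z_0\|+b)+\frac{\|P_0\|}\epsilon Bb.$$

A second use of Lemma 3(i) gives $\|u_s\|\le\kappa\|z_0\|+\Gamma b$ for every $s$. Since $u_T=z_{T+1}$, both assertions follow, the second by Lemma 3(ii). □

The last lemma is a form of the known boundedness theorem for successive projections [13, 14]. We derive it here for completeness.

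**Lemma 5** *For every finite set $\mathcal U$ of unit vectors there is a constant $C_{\mathcal U}$ with the following property. For all $v\in\mathbb R^n$ and $b\ge0$, some compact convex set $\Omega$ contains $v$, lies in the ball of radius $\|v\|+C_{\mathcal U}b$ about the origin, and is invariant under the orthogonal projection onto each hyperplane $\{u:h^\top u=\eta\}$ with $h\in\mathcal U$ and $|\eta|\le b$.*

*Proof* A finite sequence of such projections, started at $u_0=v$, satisfies (17) with $q=1$, $E_s=h_sh_s^\top$, and $b_s=\eta_sh_s$. As in Remark 1, Assumption I holds with $N=1$ and a constant $\mu$ that depends only on $\mathcal U$. By Lemma 3(i), all points reachable from $v$ lie in a ball of the stated form. Since projections onto hyperplanes are affine, the closed convex hull of these points is invariant. □
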